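\documentclass[11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\psn}{\mathrm{PSN}}

\title{Exact Envy-Freeness with Few Pieces in Graphical Cake Cutting and Chore Division}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a cake consists of the edges of a connected graph, there may be no envy-free allocation with one connected piece per agent.
We ask how many pieces per agent restore exact envy-freeness, assuming that valuations are additive and vertices can be shared.
On every bridgeless graph, two pieces suffice for any number of agents.
On an arbitrary graph, $s+1$ pieces suffice, where $s$ is the Strahler number of the tree formed by its bridges.
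For each $s$ this bound is attained by some graph, and every graph has an instance that requires at least $s/6$ pieces.
The upper bounds come from an edge ordering computable in polynomial time, and they also hold for chores.
Finally, we show that for chores, approximation cannot replace extra pieces.
A graph with an Euler trail always admits a connected envy-free allocation, while on any other graph, with sufficiently many agents, connected allocations cannot guarantee any finite envy factor.
\end{abstract}

\section{Introduction}

A basic theorem of fair division says that an interval cake can be divided among any number of agents so that each receives a single interval and nobody envies anyone else \citep{Stromquist80,Woodall80}.
The same holds if the interval is a chore \citep{Su99}.
Roads, pipelines and cables usually form networks, however, and the theorem does not extend to them.
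In the model of \emph{graphical cake cutting} of \citet{BeiSu21}, it already fails for two agents on a star with three edges.

\citet{YuenSu24} studied two responses: tolerating some envy, and allowing each agent a few connected pieces.
For the second, they laid the edges of the graph end to end and divided the resulting interval.
The price of this conversion is the \emph{path similarity number}, the largest number of pieces of the graph that a subinterval can represent.
They bounded it by $h+1$ for a tree of height $h$, and by $\lceil d/2\rceil+2$ for a graph with a spanning tree of diameter $d$.
On a square street grid, the latter bound grows linearly with the side length.
They asked whether these bounds can be tightened, and whether something other than conversion to a path can do better.

We answer the first question up to a constant factor on every graph, and we do the same for the second in the case of exact envy-freeness.
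The answer depends only on how the \emph{bridges} of the graph, the edges whose removal disconnects it, are arranged.
In particular, a network that survives the closure of any one road can always be divided without envy, with at most two pieces per agent.

\subsection{Our Results}

Throughout, valuations are additive and nonatomic, the whole graph must be allocated, and different agents may share finitely many points.
Let $\kappa(G)$ be the least $k$ such that every cake instance on $G$, with any number of agents, has an envy-free allocation with at most $k$ pieces per agent.
Let $\psn(G)$ be the least path similarity number of $G$.
Let $s(G)$ be the Strahler number of the bridge tree of $G$, defined in Section~\ref{sec:prelim}.
It equals $1$ if $G$ is bridgeless, and it is at most $\log_2(\beta+2)$ if $G$ has $\beta$ bridges.
Our main result is that for every connected graph,
\[
\frac{s(G)}{6}\;\le\;\kappa(G)\;\le\;\psn(G)\;\le\;s(G)+1 .
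\]

In Section~\ref{sec:upper}, we prove the upper bound, first for bridgeless graphs and then in general.
For trees it improves to $s(G)$.
In Section~\ref{sec:lower}, we prove the lower bound, which applies to all allocations, whether or not they come from a path.
We also show that for every value of $s$, some graph needs exactly $s+1$ pieces per agent and some tree needs exactly $s$.

In Section~\ref{sec:chores}, we turn to chores and return to one piece per agent.
Here conversion to a path is the only source of guarantees that hold for every number of agents.
If $G$ has an Euler trail, a connected envy-free allocation exists.
Otherwise, for sufficiently many agents, no finite multiplicative approximation can be guaranteed.
When $s(G)\ge2$, four agents are enough for this impossibility.
This separates chores from cakes, for which \citet{YuenSu24} obtained the factor $3+\epsilon$ on every star.
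Table~\ref{tab:summary} summarizes the results.

\begin{table}[t]
\centering
\begin{tabular}{l|cc}
& \textbf{Bridgeless graphs} & \textbf{General graphs}\\ \hline
Pieces sufficient (cake or chore) & $2$ (Thm.~\ref{thm:bridgeless}) & $s+1$ (Thm.~\ref{thm:general})\\
Pieces necessary on every graph (cake) & $1$ & $s/6$ (Thm.~\ref{thm:every})\\
Pieces necessary on some graph (cake) & $2$ (Thm.~\ref{thm:tight}) & $s+1$ (Thm.~\ref{thm:tight})\\ \hline
Envy factor with one piece (chore) & \multicolumn{2}{c}{$1$ with an Euler trail, else unbounded (Cor.~\ref{cor:dichotomy})}
\end{tabular}
\caption{Guarantees over all numbers of agents. The first three rows count pieces per agent for exact envy-freeness.}\label{tab:summary}
\end{table}

\subsection{Further Related Work}

The closest precursor of our ordering is the \emph{contiguous oriented labeling} of \citet{BeiSu21}, in which all prefixes and suffixes are connected.
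They showed that it exists exactly for the \emph{almost bridgeless} graphs, which are those with $s(G)=1$, and deduced connected proportional allocations for two agents.
With more agents, the segments in the middle of the ordering must be controlled as well.
\citet{BeiSu21} also showed that two agents with $k+1$ pieces in total can be guaranteed $\frac12-\frac{1}{2\cdot3^k}$ each and no more, so no fixed number of pieces gives exact fairness on all graphs.
Our lower bounds are in the same spirit.
\citet{HankePi23} used tree traversals to obtain weighted consensus divisions between two agents with at most $r+2$ pieces each, where $r$ is the radius.
Treating the most demanding subtree last, as we do, is a standard device associated with the number of \citet{Strahler57}, and appears in connected tree searching \citep{BarriereFlFr02}.

When vertices cannot be shared, \citet{IgarashiZw24} characterized the cakes that guarantee connected envy-free allocations for all numbers of agents.
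Our Lemma~\ref{lem:count} adapts their way of counting junctions.
Other work on graphical cakes concerns computational complexity \citep{DeligkasEiGa22} and maximin shares \citep{ElkindSeSu21,BeiHuSu26}.

\section{Preliminaries}\label{sec:prelim}

Let $G$ be a finite connected graph with $m\ge1$ edges, each a copy of $[0,1]$.
Parallel edges are allowed, and loops are removed by subdividing them.
A \emph{bundle} is a finite, possibly empty, union of closed intervals of positive length on the edges.
Its \emph{pieces} are its connected components.
An \emph{allocation} to the agents $N=\{1,\dots,n\}$ is a list of bundles $(A_1,\dots,A_n)$ that cover $G$ and pairwise intersect in finitely many points.
It is \emph{connected} if each bundle has at most one piece.

Agent $i$ has a nonatomic probability measure $\mu_i$ on $G$, which represents value for a \emph{cake} and cost for a \emph{chore}.
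For $\alpha\ge1$, an allocation of a cake is \emph{$\alpha$-EF} if $\mu_i(A_j)\le\alpha\,\mu_i(A_i)$ for all $i,j$.
An allocation of a chore is $\alpha$-EF if $\mu_i(A_i)\le\alpha\,\mu_i(A_j)$ for all $i,j$.
In both cases, \emph{envy-free} means $1$-EF.

A \emph{sweep} of $G$ is a list of its edges, each directed from a \emph{tail} to a \emph{head}.
Laying the edges end to end in this order produces the interval $[0,m]$.
A subinterval of positive length covers intervals of positive length on some edges, and we call their union a \emph{segment}.
The segment is a \emph{prefix} if the subinterval starts at $0$, and a \emph{suffix} if it ends at $m$.
Thus $\psn(G)$ is the least $k$ for which some sweep has at most $k$ pieces in every segment.

For nonatomic measures, an interval cake or chore has an envy-free allocation into intervals \citep{Stromquist80,Woodall80,Su99}.
Applying this to $[0,m]$ gives the following form of the reduction of \citet{YuenSu24}.

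\begin{prop}\label{prop:transfer}
Every cake or chore instance on $G$ has an envy-free allocation with at most $\psn(G)$ pieces per agent.
\end{prop}

Deleting all bridges of $G$ leaves connected bridgeless graphs, possibly single vertices, which we call \emph{clusters}.
Contracting each cluster to a node gives the \emph{bridge tree}.
In a rooted tree, a node without children has \emph{Strahler number} $1$.
Any other node has the largest number among its children, increased by one if at least two children attain it.
We let $s(G)$ be the Strahler number of the root of the bridge tree, minimized over all choices of root.
So $s(G)=1$ exactly when the bridge tree is a path.
A rooted tree with Strahler number $s$ has at least $2^s-1$ nodes, which gives the logarithmic bound stated earlier.

We will use two observations in the lower bounds.

\begin{lem}\label{lem:contract}
Let $T$ be the tree obtained by keeping some bridges of $G$ and contracting all other edges.
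Extend an instance on $T$ to $G$ by giving the contracted edges measure zero.
Then every allocation of $G$ induces an allocation of $T$ with the same values, in which no bundle has more pieces than before.
\end{lem}

\begin{proof}
Take the images of the bundles under the contraction and discard isolated points.
The image of a connected set is connected.
\end{proof}

\begin{lem}\label{lem:count}
Suppose that $G$ has $2\tau$ vertices of odd degree.
In any allocation, at most $m-\tau$ bundles are connected and not contained in a single edge.
\end{lem}

\begin{proof}
Such a bundle contains the initial portions of two edges at some vertex.
The initial portion of an edge at a vertex belongs to only one bundle.
Hence there are at most $\sum_v\lfloor \deg(v)/2\rfloor=m-\tau$ such bundles.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

In this section, we construct sweeps whose segments have few pieces.

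\subsection{Bridgeless Graphs}

The idea is to split the graph into two parts and sweep them one after the other, recursively, so that prefixes and suffixes are connected \emph{within every part}.
A segment that crosses a split is then a suffix of one part followed by a prefix of the other.
It has at most two pieces, however deep the recursion goes.

\begin{thm}\label{thm:bridgeless}
If $G$ is bridgeless, or more generally if $s(G)=1$, then a sweep with at most two pieces in every segment can be computed in polynomial time.
Consequently, every cake or chore instance on $G$ has an envy-free allocation with at most two pieces per agent.
\end{thm}

The recursion needs a class of graphs that is closed under splitting.
Let $H$ be a connected graph with at least one edge, and let $u,v$ be vertices of $H$, possibly equal.
Call $(H,u,v)$ a \emph{chain} if every bridge of $H$ separates $u$ from $v$.
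Equivalently, $H$ has the form
\begin{equation}\label{eq:chain}
C_0,\ f_1,\ C_1,\ \dots,\ f_r,\ C_r\qquad(r\ge0),
\end{equation}
where the $C_j$ are its clusters, the bridge $f_j$ joins $C_{j-1}$ to $C_j$, $u\in C_0$, and $v\in C_r$.

\begin{lem}\label{lem:split}
The edges of a chain $(H,u,v)$ with at least two edges can be partitioned into two chains $(H_1,u,v_1)$ and $(H_2,u_2,v)$ such that $v_1$ is a vertex of $H_2$ and $u_2$ is a vertex of $H_1$.
\end{lem}

\begin{proof}
We consider two cases.
\begin{itemize}
\item \textbf{Case 1: $H$ has a bridge.}\\
Write $H$ as in \eqref{eq:chain}, and let $f_1=xy$ with $x\in C_0$.
If $C_0$ has an edge, take $H_1=C_0$ and $v_1=u_2=x$.
Otherwise $x=u$, and we take $H_1=f_1$ and $v_1=u_2=y$.
In either case, let $H_2$ consist of the remaining edges.
Both parts have an edge and are of the form \eqref{eq:chain}.

\item \textbf{Case 2: $H$ is bridgeless.}\\
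Pick an edge $e=uw$.
The graph $H-e$ is connected.
Each of its bridges separates $u$ from $w$, since otherwise it would be a bridge of $H$.
So $H-e$ has the form \eqref{eq:chain} with $u\in C_0$ and $w\in C_r$.
Let $C_j$ be the cluster containing $v$.

If $j=0$, take the chains $(e,u,w)$ and $(H-e,w,v)$.

If $j\ge1$, let $H_2$ consist of $C_0,f_1,\dots,f_j,C_j$, and put $u_2=u$.
Then $(H_2,u,v)$ is a chain.
Let $H_1$ consist of the remaining edges.
If $j=r$, then $H_1=e$, and we put $v_1=w$.
If $j<r$, let $v_1$ be the endpoint of $f_{j+1}$ in $C_j$.
Then $v_1\ne u$, and $H_1$ is the chain
\[
\{u\},\ e,\ C_r,\ \dots,\ C_{j+1},\ f_{j+1},\ \{v_1\}.
\]
In both situations $v_1$ lies in $H_2$ and $u_2$ lies in $H_1$.\qedhere
\end{itemize}
\end{proof}

\begin{lem}\label{lem:chain}
Every chain $(H,u,v)$ has a sweep, computable in polynomial time, such that
\begin{itemize}
\item[(i)] the tail of each edge is $u$ or an endpoint of an earlier edge;
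\item[(ii)] the head of each edge is $v$ or an endpoint of a later edge;
\item[(iii)] every segment has at most two pieces.
\end{itemize}
\end{lem}

\begin{proof}
Note first that (i) makes every prefix a connected set containing $u$, including prefixes that stop inside an edge.
Likewise, (ii) makes every suffix a connected set containing $v$.

We use induction on the number of edges.
A single edge is a bridge, so it joins $u$ to $v$, and we direct it that way.
Otherwise, apply Lemma~\ref{lem:split} and list the sweep of $(H_1,u,v_1)$ followed by that of $(H_2,u_2,v)$.
Property (i) persists because $u_2$ is an endpoint of an edge of $H_1$.
Property (ii) persists because $v_1$ is an endpoint of an edge of $H_2$.
A segment within one of the two sweeps satisfies (iii) by induction.
Any other segment is the union of a suffix of the first sweep and a prefix of the second, and each of these is connected.

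The number of splits is one less than the number of edges, and each split only requires finding bridges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bridgeless}]
The bridge tree of $G$ is a path.
Choosing $u$ and $v$ in its first and last clusters makes $(G,u,v)$ a chain.
Apply Lemma~\ref{lem:chain} and Proposition~\ref{prop:transfer}.
\end{proof}

\subsection{General Graphs}

For a general graph, we sweep one chain and interrupt this sweep to visit the parts hanging from it.
The chain is chosen so that all of these parts have a smaller Strahler number.

\begin{thm}\label{thm:general}
For every connected graph $G$, a sweep with at most $s(G)+1$ pieces in every segment can be computed in polynomial time.
Consequently, every cake or chore instance on $G$ has an envy-free allocation with at most $s(G)+1$ pieces per agent.
If $G$ is a tree, both bounds improve to $s(G)$.
\end{thm}

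\begin{proof}
Let $H$ be a connected graph with at least one edge and a root vertex $u$.
Suppose that its bridge tree, rooted at the cluster of $u$, has Strahler number $s$.
We show by induction on $s$ that $H$ has a sweep in which
\begin{itemize}
\item[(a)] every prefix is connected and contains $u$;
\item[(b)] every suffix has at most $s$ pieces;
\item[(c)] every segment has at most $s+1$ pieces, and at most $s$ if $H$ is a tree.
\end{itemize}

Starting at the root of the bridge tree, repeatedly move to a child with the largest Strahler number until there is no child.
Let $K$ consist of the clusters and bridges visited, and let $v$ be a vertex of the last cluster.
Then $(K,u,v)$ is a chain, and we take its sweep from Lemma~\ref{lem:chain}.
If $H$ is a tree, then $K$ is a path swept from end to end, so its segments are connected.

The rest of $H$ consists of \emph{branches}.
A branch is a bridge leaving $K$ together with everything beyond it, rooted at the endpoint of that bridge in $K$.
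A child that was not chosen has a smaller Strahler number than its parent.
Hence every branch has Strahler number at most $s-1$.
In particular, if $s=1$ there are no branches and we are done.

Otherwise, sweep each branch by induction.
Insert the sweeps of the branches rooted at $u$ at the very beginning.
By (i), any other vertex $x$ of $K$ is the head of the first edge of $K$ that contains it.
Insert the sweeps of the branches rooted at $x$ immediately after that edge.
Property (a) holds because every branch is inserted after its root has been reached.

A segment within a single branch satisfies (b) and (c) by induction.
Consider any other segment $X$.
If $X$ starts within a branch, its part in that branch is a suffix of the branch's sweep and has at most $s-1$ pieces.
Let $X'$ be the rest of $X$, or all of $X$ if it starts in $K$.
Then $X'$ consists of a segment $Y$ of the sweep of $K$, possibly empty, together with prefixes of branches, possibly whole branches.
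Each of these prefixes is connected and contains its root.

If $X$ starts in $K$, all of these roots lie in $Y$, so $X'$ has no more pieces than $Y$.
If $X$ starts in a branch rooted at $x$, the roots lie in $Y\cup\{x\}$, so $X'$ has at most as many pieces as $Y\cup\{x\}$ has components.
When $x=u$, this set is connected, since $Y$ is empty or a prefix.
When $x\ne u$, let $e$ be the edge of $K$ after which the branch was inserted.
Adding the second half of $e$ to $Y$ gives a segment of the sweep of $K$ with the same number of components as $Y\cup\{x\}$.

In all cases, therefore, $X'$ has at most two pieces, and only one if $H$ is a tree.
If $X$ is a suffix, the relevant segment of the sweep of $K$ is also a suffix, so $X'$ is connected.
Adding the at most $s-1$ pieces from the first branch gives (b) and (c).

Now apply the claim to $G$ with a root attaining $s(G)$, and use Proposition~\ref{prop:transfer}.
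The best root can be found by trying all clusters, and the chains in the recursion are edge-disjoint, so the running time is polynomial.
\end{proof}

Since the sweep does not depend on the agents, other results for intervals transfer with the same number of pieces.
For example, the protocol of \citet{DubinsSp61} computes an allocation of a cake in which each agent has value at least $1/n$.
If the edges are indivisible goods and valuations are monotone, the theorem of \citet{Igarashi23} for paths gives an allocation that is envy-free up to one edge.
Our envy-free allocations themselves are existence results, as no finite protocol finds a connected envy-free division of an interval among three or more agents \citep{Stromquist08}.

\section{Lower Bounds}\label{sec:lower}

In this section, the resource is a cake and all agents have the same valuation $\mu$.
An envy-free allocation must then give each agent exactly $1/n$.
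We construct instances in which hitting this value requires cuts at many different scales.

Fix integers $b\ge2$ and $h\ge1$.
Start from a \emph{core}, which is a single vertex or a bridgeless graph, and attach to it $b$ bridges of \emph{level} $1$.
For $1\le j<h$, attach $b$ bridges of level $j+1$ to the lower end of each bridge of level $j$, where ``lower'' means farther from the core.
Each bridge of level $h$ has value $b^{-h}$, spread uniformly, and all other edges have value zero.
A bridge of level $j$ together with everything below it is a \emph{level-$j$ branch}, and is worth $b^{-j}$.

Given an allocation, we associate a level and a weight with each piece $P$ of each bundle.
\begin{itemize}
\item If $P$ meets the core, it has level $0$.
Its weight $w(P)$ is the total value of the level-$1$ branches whose initial portion it contains.
\item Otherwise, let $x$ be the point of $P$ closest to the core.
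The level of $P$ is that of the bridge containing the points immediately above $x$, and the \emph{parent} of $P$ is the piece containing these points.
Its weight $w(P)$ is the total value of the components of $G\setminus\{x\}$ that $P$ enters.
\end{itemize}

\begin{lem}\label{lem:weights}
A piece of level $j$ has weight at most $b^{-j}$, and if $j<h$, its weight is an integer multiple of $b^{-(j+1)}$.
Moreover, every piece $P$ satisfies
\begin{equation}\label{eq:weights}
\mu(P)=w(P)-\sum_{Q\text{ with parent }P}w(Q).
\end{equation}
\end{lem}

\begin{proof}
For $j\ge1$, the region counted by $w(P)$ lies in one level-$j$ branch.
For $j<h$, it is a union of level-$(j+1)$ branches, up to a part of value zero.
This proves the first sentence.

The part of this region outside $P$ consists of subtrees hanging below points of $P$.
If such a subtree hangs at $y$, then $P$ contains the points immediately above $y$.
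So the piece $Q$ containing the initial portion of the subtree has $y$ as its closest point to the core, and has parent $P$.
Conversely, the region counted by $w(Q)$, for any $Q$ with parent $P$, is a union of such subtrees.
Each subtree is counted exactly once, which gives \eqref{eq:weights}.
\end{proof}

\subsection{Every Graph}

Write $\|x\|$ for the distance from a real number $x$ to the nearest integer.

\begin{thm}\label{thm:every}
On every connected graph $G$, there is a cake instance with three agents and identical valuations in which every envy-free allocation gives some agent at least $s(G)/6$ pieces.
\end{thm}

\begin{proof}
We may assume that $h=s(G)-1\ge1$.
Root the bridge tree so that its Strahler number is $s(G)$.
At or below any node of Strahler number $s\ge2$, there is a node with two children of number $s-1$.
Keep the bridges to these two children, continue in the same way below each of them, and contract all other edges.
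The result is the complete binary tree of height $h$.
By Lemma~\ref{lem:contract}, it suffices to consider this tree, with the valuation above for $b=2$.

Define
\[
F(x)=\sum_{j=0}^{h-1}\|2^jx\|.
\]
Then $F(x\pm y)\le F(x)+F(y)$ and $F(1/3)=h/3$.
By Lemma~\ref{lem:weights}, every weight is either $2^{-a}$ for an integer $0\le a\le h$, or at most $2^{-h}$.
Summing a geometric series shows that $F(w(P))<1$ in both cases.

Take an envy-free allocation with at most $k$ pieces per agent.
By \eqref{eq:weights}, the value $1/3$ of each bundle is a signed sum of weights.
Each weight appears at most twice in these three sums together.
Therefore
\[
h=3F(1/3)\le2\sum_PF(w(P))<6k,
\]
and so $6k\ge h+1=s(G)$.
\end{proof}

\subsection{Worst-Case Graphs}

When $b$ is large, the scales decouple, and we can count the pieces at each level separately.

\begin{thm}\label{thm:tight}
For every $s\ge1$, there is a graph $G$ with $s(G)=s$ and $\kappa(G)=s+1$, and there is a tree $T$ with $s(T)=\kappa(T)=s$.
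The lower bounds hold with identical valuations.
\end{thm}

\begin{proof}
The upper bounds are given by Theorem~\ref{thm:general}.
For $s=1$, let $T$ be a single edge, and let $G=K_4$ with five agents who value each edge at $1/6$.
No bundle worth $1/5$ fits in one edge, and Lemma~\ref{lem:count} allows at most four such bundles to be connected.

Now let $s\ge2$ and $r=s+2$.
Take the prism formed by two cycles of length $r$ joined by a perfect matching between corresponding vertices.
It is bridgeless, with $2r$ vertices of degree three and $m_0=3r$ edges.
Put
\[
n=m_0-1,\qquad b=m_0^4,\qquad h=s-1,
\]
and note that $b\equiv1\pmod n$.
Form the core by subdividing each prism edge with $b/m_0$ new vertices, and attach one level-$1$ bridge to each new vertex.
Let $G$ be the resulting graph with $h$ levels.
Its bridge tree is the complete $b$-ary tree of height $h$.
Since $b\ge3$, this tree has Strahler number at least $h+1$ for every root, with equality at the center, so $s(G)=s$.

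Consider an envy-free allocation to $n$ agents with $q$ pieces in total, and suppose that $q\le sn$.
Then $q<m_0^2$, and hence
\begin{equation}\label{eq:small}
\frac qb<\frac1{nm_0}=\frac1n-\frac1{m_0}.
\end{equation}

\emph{There are at least $n-1$ pieces of each level $j\in\{1,\dots,h\}$.}
Form a graph on the agents by joining the owner of each piece of level $j$ to the owner of its parent.
It suffices to show that this graph is connected.
If not, let $S\ne N$ be one of its components.
Sum \eqref{eq:weights} over all pieces owned by agents in $S$.
This expresses $|S|/n$ as a combination of weights with coefficients in $\{-1,0,1\}$, in which all weights of level $j$ have coefficient zero.
The weights of levels less than $j$ are multiples of $b^{-j}$, and those of levels greater than $j$ are at most $b^{-(j+1)}$.
Thus $\bigl\|b^j|S|/n\bigr\|\le q/b<1/n$.
This is impossible, because $b^j\equiv1\pmod n$ and $0<|S|<n$.

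\emph{There are at least $2n-2r$ pieces of level $0$.}
The pieces of positive level are worth at most $q/b$ together.
By \eqref{eq:small}, each agent therefore gets more than $1/m_0$ from her pieces of level $0$.
The branches attached to one prism edge are worth $1/m_0$ in total, so these pieces meet branches attached to two different prism edges.
If she has only one such piece, it passes through a prism vertex using two of the three edges there.
Each of the $2r$ prism vertices can serve only one agent in this way, and every other agent has at least two pieces of level $0$.

Adding the two counts gives
\[
q\ge(n-1)(s-1)+2n-2r=sn+2,
\]
a contradiction.
So $q>sn$, and some agent has at least $s+1$ pieces.

Finally, let $T$ be obtained by contracting the core to a vertex, and suppose that $q\le(s-1)n$.
The first count is unchanged, and each agent still needs a piece of level $0$.
So $q\ge(n-1)(s-1)+n>(s-1)n$, again a contradiction.
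\end{proof}

The tree $T$ has height $s-1$ when $s\ge2$.
Hence the bound $h+1$ of \citet{YuenSu24} cannot be improved as a function of the height alone, by any method of finding exactly envy-free allocations.

\section{One Connected Piece for Chores}\label{sec:chores}

One might hope to avoid extra pieces by accepting a bounded envy factor.
We show that for chores with many agents, this does not save even one piece in the worst case.

Let $G$ have $2\tau$ vertices of odd degree.
It is classical that the edges of $G$ can be partitioned into $\max\{\tau,1\}$ trails.
Sweep these trails one after another, and divide the resulting interval without envy.
Each boundary between consecutive trails adds at most one piece.
Thus there is an envy-free allocation with at most $n+\max\{\tau,1\}-1$ pieces in total, in which at most $\max\{\tau,1\}-1$ bundles are disconnected.
The next theorem matches this count on every graph, for every approximation factor.

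\begin{thm}\label{thm:chores}
Let $G$ have $m$ edges and $2\tau\ge4$ vertices of odd degree.
For every $n\ge m(m-1)$ and every $\alpha\ge1$, there is a chore instance on $G$ with $n$ agents such that in every $\alpha$-EF allocation, all bundles are nonempty and at least $\tau-1$ of them are disconnected.
\end{thm}

In the instance, each edge but one has its own group of specialists, who find it nearly free.
A bundle lying inside such an edge attracts the whole group, but their cost density is too steep for them to share the edge fairly.
So each of these edges needs a specialist whose bundle extends beyond it, and the graph has too few junctions for this.

\begin{proof}
Name the edges $e_0,e_1,\dots,e_{m-1}$, each with a coordinate $x\in[0,1]$.
Divide the agents into \emph{types} $1,\dots,m-1$, with at least $m$ agents of each type.
Put
\[
M=2\alpha n,\qquad \epsilon=\frac1{4\alpha^2nM},\qquad \delta=\frac1{2\alpha nM},
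\]
and choose $\lambda>0$ with $\exp(\lambda\delta)>\alpha+1$.
An agent of type $j$ has cost density $1$ on $e_0$, and density $M$ on every edge other than $e_0$ and $e_j$.
On $e_j$, her density is proportional to $\exp(\lambda x)$, with total cost $\epsilon$.
We leave the costs unnormalized, as scaling does not affect $\alpha$-EF.

Consider an $\alpha$-EF allocation.
Some agent $i$ holds at least $1/n$ of $e_0$, so
\begin{equation}\label{eq:floor}
\text{every bundle costs agent $i$ at least }\frac1{\alpha n}.
\end{equation}
In particular, no bundle is empty.
Suppose that at most $\tau-2$ bundles are disconnected.
Call a bundle \emph{simple} if it is a single interval of one edge.
By Lemma~\ref{lem:count},
\begin{equation}\label{eq:nonsimple}
\text{at most }(m-\tau)+(\tau-2)=m-2\text{ bundles are not simple.}
\end{equation}

\textbf{Step 1: No bundle lies inside an edge $e_j$ with $j\ge1$.}
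Suppose that one does.
Then each agent of type $j$ has cost at most $\alpha\epsilon$ for her own bundle, which therefore has length at most $\alpha\epsilon$ outside $e_j$.
Agent $i$ is not of type $j$, because $\alpha\epsilon<1/n$.
Her density is at most $M$ except possibly on her own special edge, which costs her $\epsilon$ in total.
So the part of a type-$j$ bundle outside $e_j$ costs her at most
\[
M\alpha\epsilon+\epsilon\le2M\alpha\epsilon=\frac1{2\alpha n}.
\]
By \eqref{eq:floor}, each type-$j$ bundle has length at least $\delta$ in $e_j$.

By \eqref{eq:nonsimple}, at least two type-$j$ bundles are simple.
They are intervals of $e_j$, one containing $[y,y+\delta]$ and the other contained in $[0,y]$, for some $y$.
For type $j$, the ratio of their costs is at least
\[
\frac{\exp(\lambda(y+\delta))-\exp(\lambda y)}{\exp(\lambda y)}=\exp(\lambda\delta)-1>\alpha,
\]
contradicting $\alpha$-EF.

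\textbf{Step 2: Each type has a bundle that is not simple.}
By \eqref{eq:nonsimple} there is a simple bundle, and by Step~1 it lies inside $e_0$.
It costs everyone at most $1$, so every agent has cost at most $\alpha$ for her own bundle.
Fix $j\ge1$.
The agents not of type $j$ hold a total length of at most $n\alpha/M=1/2$ in $e_j$.
Hence some agent of type $j$ holds a part of $e_j$ of positive length.
By Step~1, her bundle is not contained in $e_j$, so it is not simple.

There are $m-1$ types, so Step~2 contradicts \eqref{eq:nonsimple}.
\end{proof}

A connected graph has an Euler trail exactly when $\tau\le1$, so we obtain a dichotomy.

\begin{cor}\label{cor:dichotomy}
For a connected graph $G$, the following are equivalent.
\begin{itemize}
\item[(i)] $G$ has an Euler trail.
\item[(ii)] Every chore instance on $G$ has a connected envy-free allocation.
\item[(iii)] For every $n$, there is a finite $\alpha$ such that every chore instance on $G$ with $n$ agents has a connected $\alpha$-EF allocation.
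\end{itemize}
\end{cor}

On a bridgeless graph without an Euler trail, such as $K_4$ or a large square grid, one piece per agent thus guarantees no finite factor for chores once there are enough agents.
Two pieces per agent guarantee exact envy-freeness.
When the bridges branch, the impossibility needs only four agents.

\begin{prop}\label{prop:four}
If $s(G)\ge2$, then for every $n\ge4$ and $\alpha\ge1$, there is a chore instance on $G$ with $n$ agents and two distinct cost functions that has no connected $\alpha$-EF allocation.
\end{prop}

\begin{proof}
The bridge tree has a node of degree at least three.
By Lemma~\ref{lem:contract}, we may assume that $G$ is the star with three edges, so that $m=3$ and $\tau=2$.
Use the costs from the proof of Theorem~\ref{thm:chores}, with at least two agents of each type and with coordinates increasing towards the center.

Only the last paragraph of Step~1 needs to change.
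Two connected type-$j$ bundles meet $e_j$ in intervals of length at least $\delta$.
The bundle whose interval is farther from the center lies entirely in $[0,y]$, where $[y,y+\delta]$ is contained in the other bundle.
The same ratio bound applies, and Step~2 is unchanged.
\end{proof}

\section{Conclusion and Future Work}

We have shown that the number of pieces per agent needed for exact envy-freeness is governed by the bridge tree.
It is at most two for bridgeless graphs, and it is $\Theta(s(G))$ for a cake on any graph $G$.
Conversion to a path is therefore optimal up to a constant factor on every graph, and exactly optimal in the worst case for each value of $s$.
For chores, connected allocations guarantee a finite envy factor for every number of agents only on graphs with an Euler trail.

For an individual graph, we have not determined $\kappa(G)$ exactly, and we do not know whether it can be smaller than $\psn(G)$.
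We have also not determined the best envy factor for \emph{connected} allocations of a cake with non-identical valuations, in particular whether it is $2$.
For chores, our results leave open the connected case with three agents.
They also leave open whether a constant number of pieces per agent guarantees a constant envy factor on all graphs.

\begin{thebibliography}{99}

\bibitem[Barri\`ere et~al.(2002)]{BarriereFlFr02}
L.~Barri\`ere, P.~Flocchini, P.~Fraigniaud, and N.~Santoro.
Capture of an intruder by mobile agents.
In \emph{Proceedings of SPAA}, 2002.

\bibitem[Bei and Suksompong(2021)]{BeiSu21}
X.~Bei and W.~Suksompong.
Dividing a graphical cake.
In \emph{Proceedings of AAAI}, 2021. arXiv:1910.14129.

\bibitem[Bei et~al.(2026)]{BeiHuSu26}
X.~Bei, H.~Hummel, and W.~Suksompong.
Ordinal maximin guarantees in graphical cake cutting.
arXiv:2612.14111, 2026.

\bibitem[Deligkas et~al.(2022)]{DeligkasEiGa22}
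A.~Deligkas, E.~Eiben, R.~Ganian, T.~Hamm, and S.~Ordyniak.
The complexity of envy-free graph cutting.
In \emph{Proceedings of IJCAI}, 2022.

\bibitem[Dubins and Spanier(1961)]{DubinsSp61}
L.~E. Dubins and E.~H. Spanier.
How to cut a cake fairly.
\emph{American Mathematical Monthly}, 68(1):1--17, 1961.

\bibitem[Elkind et~al.(2021)]{ElkindSeSu21}
E.~Elkind, E.~Segal-Halevi, and W.~Suksompong.
Graphical cake cutting via maximin share.
In \emph{Proceedings of IJCAI}, 2021.

\bibitem[Hanke and Pires(2023)]{HankePi23}
J.~Hanke and A.~R. Pires.
Connectedness in weighted consensus division of graphical cakes between two agents.
arXiv:2312.12260, 2023.

\bibitem[Igarashi(2023)]{Igarashi23}
A.~Igarashi.
How to cut a discrete cake fairly.
In \emph{Proceedings of AAAI}, 2023.

\bibitem[Igarashi and Zwicker(2024)]{IgarashiZw24}
A.~Igarashi and W.~S. Zwicker.
Fair division of graphs and of tangled cakes.
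\emph{Mathematical Programming}, 203, 2024. arXiv:2102.08560.

\bibitem[Strahler(1957)]{Strahler57}
A.~N. Strahler.
Quantitative analysis of watershed geomorphology.
\emph{Transactions, American Geophysical Union}, 38(6):913--920, 1957.

\bibitem[Stromquist(1980)]{Stromquist80}
W.~Stromquist.
How to cut a cake fairly.
\emph{American Mathematical Monthly}, 87(8):640--644, 1980.

\bibitem[Stromquist(2008)]{Stromquist08}
W.~Stromquist.
Envy-free cake divisions cannot be found by finite protocols.
\emph{Electronic Journal of Combinatorics}, 15:\#R11, 2008.

\bibitem[Su(1999)]{Su99}
F.~E. Su.
Rental harmony: Sperner's lemma in fair division.
\emph{American Mathematical Monthly}, 106(10):930--942, 1999.

\bibitem[Woodall(1980)]{Woodall80}
D.~R. Woodall.
Dividing a cake fairly.
\emph{Journal of Mathematical Analysis and Applications}, 78(1):233--247, 1980.

\bibitem[Yuen and Suksompong(2024)]{YuenSu24}
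S.~M. Yuen and W.~Suksompong.
Approximate envy-freeness in graphical cake cutting.
\emph{Discrete Applied Mathematics}, 2024. arXiv:2304.11659.

\end{thebibliography}

\end{document}
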